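# Critical Budgets of Expected Improvement and Knowledge Gradient for Large-Scale Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep the probability of correct selection (PCS) from vanishing as the number of alternatives $k$ grows, a static allocation needs a budget of order $k\log k$, whereas some adaptive procedures need only order $k$. We study two classical adaptive procedures, expected improvement (EI) and knowledge gradient (KG), for independent normal alternatives whose known variances and mean gaps are bounded above and away from zero. For EI we prove a sharp threshold. Its limiting PCS jumps from zero to one at the budget $H\log\log k$, where $H$ sums variance over squared gap across the inferior alternatives. For KG with a common variance, order $k\log\log k$ is always necessary and order $k\log k$ is always sufficient, and both extremes occur. In the slippage configuration, KG selects incorrectly at only $O(k\log\log k)$ budgets. In a configuration with three mean values, it selects incorrectly at all but a vanishing fraction of the budgets up to a constant times $k\log k$.

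## 1. Introduction

In ranking and selection (R&S), one simulates $k$ alternatives in order to find the one with the largest mean (Bechhofer 1954). A fixed-budget procedure may take $N$ observations and is judged by its *probability of correct selection* (PCS). Two families of such procedures are standard. One tracks the solution of a static allocation problem (Chen et al. 2000, Glynn and Juneja 2004). The other samples where a Bayesian measure of improvement is largest. Its best-known members are *expected improvement* (EI; Jones et al. 1998) and *knowledge gradient* (KG; Gupta and Miescke 1996, Frazier et al. 2008).

To compare procedures on large problems, Hong et al. (2022) introduced the *rate for maintaining correct selection* (RMCS), the order in $k$ of the budget that keeps the PCS away from zero. They proved that every static allocation needs order $k\log k$, and that a knockout tournament attains the optimal order $k$. Linear budgets are also known to suffice for median elimination (Even-Dar et al. 2002), greedy and upper-confidence-bound procedures (Li et al. 2023, 2025), and tournaments that reuse samples (Huang et al. 2026).

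These results leave open whether EI and KG themselves scale. Ryzhov (2016) showed that, for fixed $k$ and $N\to\infty$, EI samples the inferior alternatives in the ratios of the static rule of Chen et al. (2000). On this basis, Hong et al. (2022) suggested that their $k\log k$ bound may extend to many procedures of this family. However, a lower bound for static allocations does not apply to an adaptive rule. Other analyses (Qin et al. 2017, Li and Gao 2022) concern error rates for a fixed set of alternatives. To our knowledge, the RMCS of neither procedure has been determined.

We study both procedures with flat priors and selection by the largest sample mean. The alternatives are independent and normal, and the known variances $\sigma_i^2$ and the gaps $\Delta_i$ are bounded above and away from zero.

- **EI has a sharp threshold** at $N=\log\log k\cdot\sum_{i\ne k}\sigma_i^2/\Delta_i^2$ in every such configuration (Theorem 1). Its RMCS is $k\log\log k$, so it beats every static allocation but misses the optimal order.
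- **KG lies between $k\log\log k$ and $k\log k$** when the variances are equal (Theorem 2).
- **Both ends of this range occur.** The lower order suffices when all inferior means are equal (Theorem 3). The upper order is needed after most of those alternatives are made much *worse* (Theorem 4). These two theorems determine the PCS at all but a vanishing fraction of budgets, rather than at each budget.

The iterated logarithm has a simple source. Some inferior alternatives look better than the best for about $\log k$ observations. EI samples them that long only if every other index is below about $(\log k)^{-1/2}$, and this costs about $\log\log k$ observations per alternative. This argument is related to the boundary-crossing view of Li et al. (2023). KG is harder, because it stops sampling a leader that is far ahead. A lucky inferior alternative can then hold the lead until another lucky one catches up. Theorems 3 and 4 compare the supply of such leaders with the supply of their challengers.

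Section 2 gives the model and basic estimates. Sections 3 and 4 analyze EI and KG, and Section 5 concludes. The lemmas are proved in the appendix.

## 2. The RMCS of Adaptive Procedures

### 2.1. Problem Formulation

Alternative $i\in\{1,\dots,k\}$ generates observations $X_{i,n}\sim N(\mu_i,\sigma_i^2)$, $n\ge1$. All observations are independent and the variances are known. Let $S_i(n)=\sum_{r\le n}X_{i,r}$ and $\bar X_i(n)=S_i(n)/n$. Alternative $k$ is the best. Both procedures are translation invariant, so we set $\mu_k=0$ and $\Delta_i=-\mu_i$. The configuration may change with $k$, subject to the following standing assumption.

**Assumption 1.** *There are positive constants $\delta,\bar\Delta,\underline\sigma,\bar\sigma$, independent of $k$, such that $\delta\le\Delta_i\le\bar\Delta$ for $i\ne k$ and $\underline\sigma\le\sigma_i\le\bar\sigma$ for all $i$.*

At *time* $t\ge k$, a total of $t$ observations have been taken. Alternative $i$ then has $n_i(t)$ observations and sample mean $x_i(t)$, and $M(t)=\max_i x_i(t)$. The almost surely unique maximizer is the *leader*. *Step $t$* allocates the next observation, and the state of the sampled alternative always means its state before that observation. We omit $t$ when it is clear. With budget $N$ the leader is selected, so $\mathrm{PCS}(N)$ is the probability that $k$ leads at time $N$.

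**Definition 1** (Hong et al. 2022). *The RMCS is of order $g(k)$ if $\mathrm{PCS}(N)\to0$ whenever $N/g(k)\to0$, and there is a constant $Q$ such that $\liminf\mathrm{PCS}(N)>0$ whenever $\liminf N/g(k)\ge Q$.*

Throughout,
$$L=\log k,\qquad \ell=\log\log k .$$
Limits are taken as $k\to\infty$, inequalities are asserted for large $k$, and "whp" means with probability tending to one. Positive constants $c,C$ may change between occurrences and do not depend on $k$.

### 2.2. The EI and KG Procedures

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
$$f(z)=z\Phi(z)+\phi(z),\qquad V(s,g)=s\,f(-g/s)=\mathbb E[(sZ-g)^+],\qquad \nu(n)=\sqrt{n(n+1)}.$$

**Step 1 (Initialization).** Take one observation from every alternative.

**Step 2 (Sampling).** Sample an alternative with the largest index $v_i$, breaking ties by any nonanticipating rule. The indices are

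- EI: $v_i=V(s_i,\,M-x_i)$, where $s_i=\sigma_i/\sqrt{n_i}$;
- KG: $v_i=V(\sigma_i/\nu(n_i),\,g_i)$, where $g_i=|x_i-\max_{j\ne i}x_j|$.

**Step 3 (Stopping Rule).** If $N$ observations have been taken, select the leader. Otherwise return to Step 2.

### 2.3. Basic Estimates

The first two lemmas collect standard facts.

**Lemma 1.** *$V$ is strictly increasing in $s$, and strictly decreasing and 1-Lipschitz in $g$. For $0\le z'\le z$,*
$$\phi(z+2)\le f(-z)\le\phi(z),\qquad f(-z')\ge e^{(z^2-z'^2)/2}f(-z).$$

**Lemma 2.** *Let $S(n)$ be a random walk with $N(\mu,\sigma^2)$ increments, and let $u,w>0$.*

*(i) We have $\mathbb P(\exists n\ge m:S(n)/n-\mu\ge u)\le e^{-mu^2/(2\sigma^2)}$ and $\mathbb P(\exists n\le m:S(n)-n\mu\ge w)\le e^{-w^2/(2m\sigma^2)}$, and likewise for lower deviations. If $\mu<0$, then $\mathbb P(\sup_nS(n)\ge w)\le e^{-2|\mu|w/\sigma^2}$.*

*(ii) Given $S(r)$, with probability at least $1/r$ we have $S(n)\ge nS(r)/r$ for all $n\le r$.*

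Let the integer $K=K_k$ tend to infinity so slowly that
$$V(\underline\sigma/(K+1),K)\ge\ell^{-1/4},\qquad K^3\le\ell^{1/4}.\tag{1}$$
Call alternative $i$ *typical* if $\sqrt n\,|\bar X_i(n)-\mu_i|\le\ell^{1/4}$ for all $n\le\ell^2$.

**Lemma 3.** *Fix $0<\epsilon<\min\{1,\delta/8\}$. The following hold whp.*

*(R1) For all $i$ and $n$, both $\sqrt n\,|\bar X_i(n)-\mu_i|$ and $|X_{i,n}-\mu_i|$ are at most $2\sigma_i\sqrt{L+\log n}$.*

*(R2) We have $|\bar X_k(n)|\le K$ for all $n$. For $n\ge K$, we have $|\bar X_k(n)|\le\epsilon$ and $|X_{k,n}|\le n^{1/4}$.*

*(R3) Alternative $k$ is typical, and so are all but $o(k)$ of the others.*

All pathwise arguments below take place on this event. The next lemma converts lower bounds on $M(t)$ into failures of selection.

**Lemma 4.** *Suppose that for every fixed $y>0$ there is $c_y>0$ such that, whp, $n_k(t)\ge c_y\ell$ whenever $M(t)\le y$. Then for every fixed $y>0$, whp, alternative $k$ leads at no time $t$ with $M(t)>y$.*

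## 3. Analysis on the RMCS of Expected Improvement

We first bound the cost of bringing the largest sample mean down to a given level.

**Lemma 5.** *Fix $y>0$. Under EI, whp, whenever $M(t)\le y$, every typical alternative satisfies $n_i(t)\ge(1-o(1))\,\ell\,\sigma_i^2/(y+\Delta_i)^2$. The $o(1)$ is uniform in $i$ and $t$.*

**Theorem 1.** *Suppose that Assumption 1 holds, and let $H=\sum_{i\ne k}\sigma_i^2/\Delta_i^2$. For every fixed $\eta\in(0,1)$, EI satisfies*
$$\sup_{k\le N\le(1-\eta)H\log\log k}\mathrm{PCS}(N)\to0,\qquad\inf_{N\ge(1+\eta)H\log\log k}\mathrm{PCS}(N)\to1.$$
*In particular, the RMCS of EI is of order $k\log\log k$.*

*Proof.* Choose $y>0$ with $\delta^2/(y+\delta)^2>1-\eta/2$. By Lemma 5 and (R3), whp $M(t)>y$ for all $t\le(1-\eta)H\ell$. Lemma 5 also verifies the hypothesis of Lemma 4. This proves the first limit.

For the second, fix a small $\epsilon$ and put $\theta=\gamma/\sqrt L$. By (R1), the constant $\gamma>0$ can be chosen so that
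$$f(0)s_i\le4\theta\quad\Longrightarrow\quad|x_i-\mu_i|\le\epsilon.\tag{2}$$
By (R2) and (1),
$$M<-\epsilon\quad\Longrightarrow\quad v_k\ge\ell^{-1/4}.\tag{3}$$
Let $T$ be the first time at which all indices are at most $\theta$.

*Bounding $T$.* For $i\ne k$, put $n_i^+=(1+\epsilon)\ell\sigma_i^2/(\Delta_i-2\epsilon)^2$. Suppose that $i$ is sampled before $T$ with $n_i\ge n_i^+$. Then $v_i\le C\ell^{-1/2}$, so $M\ge-\epsilon$ by (3). If also $x_i\le\mu_i+\epsilon$, Lemma 1 gives $v_i\le\bar\sigma L^{-(1+\epsilon)/2}<\theta$, which is impossible. Hence
$$n_i(T)\le n_i^++1+\#\{n\ge n_i^+:\bar X_i(n)>\mu_i+\epsilon\}.$$
The last term has expectation $o(1)$, uniformly in $i$. Before $T$, alternative $k$ is sampled only when $f(0)s_k>\theta$, so $n_k(T)\le CL$. For small enough $\epsilon$, Markov's inequality now gives $T\le(1+\eta)H\ell$ whp.

*The leader after $T$.* Call a time $t\ge T$ *quiet* if all indices are at most $2\theta$. At a quiet time, (2) applies to the leader. An inferior leader would give $M<-\epsilon$, contradicting (3). Thus $k$ leads at every quiet time. From $T$ on, we therefore have $f(0)s_k\le\theta$, $n_k\ge cL$ and $|x_k|\le\epsilon$.

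Fix $N\ge(1+\eta)H\ell$ and suppose that $k$ does not lead at $N$. Let $t<N$ be the last quiet time up to $N$.

Step $t$ cannot sample $k$. If it did, all indices at time $t$ would be at most $v_k\le\theta$. By (R2), the observation would change $x_k$ by $O(L^{-3/4})\le\theta$. Since $V$ is 1-Lipschitz in $g$, time $t+1$ would be quiet.

So step $t$ samples some $i\ne k$. While only $i$ is sampled, $M$ stays at least $M(t)$ and all other indices stay at most $2\theta$. None of the times $t+1,\dots,N$ is quiet, so all the steps $t,\dots,N-1$ sample $i$. Hence $i$ leads at $N$.

We claim that, at time $t$,
$$d:=n_i(M-x_i)\ge c\sqrt\ell.\tag{4}$$
If $f(0)s_i\le4\theta$, this follows from (2) and $n_i\ge cL$. Otherwise, $z=(M-x_i)/s_i$ satisfies $f(-z)\le2\theta/s_i<f(0)/2$, so $z\ge c$. Because $d=\sigma_i\sqrt{n_i}\,z$, this proves (4) when $n_i\ge\ell$. When $n_i<\ell$, we have $f(-z)\le C\sqrt{\ell/L}$, so $z\ge\sqrt\ell/2$ by Lemma 1, and (4) holds again.

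Now fix $j\ge1$. Condition on any history up to $t=N-j$ in which $M(t)\ge-\epsilon$ and the alternative chosen at step $t$ is an inferior one satisfying (4). Its next $j$ observations are independent of that history. They lift its mean above $M(t)$ only if their sum exceeds $d+jM(t)$. This has probability at most $\exp\{-(d+j\delta/2)^2/(2j\bar\sigma^2)\}$. A union bound over $j$ gives
$$1-\mathrm{PCS}(N)\le o(1)+e^{-c\sqrt\ell}\sum_{j\ge1}e^{-j\delta^2/(8\bar\sigma^2)}=o(1),$$
uniformly in $N$. $\square$

The proof shows that, near the threshold, almost every inferior alternative has about $\ell\sigma_i^2/\Delta_i^2$ observations. These are the ratios found by Ryzhov (2016), and a static allocation of this size has vanishing PCS. The advantage of EI comes from the $o(k)$ further observations that it directs to alternatives that look unusually good. Limiting sampling ratios do not record those observations.

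## 4. Analysis on the RMCS of Knowledge Gradient

**Assumption 2.** *The variances are equal.*

We rescale so that $\sigma_i=1$. The *depth* of alternative $i$ is $D_i=\nu(n_i)g_i$, so its KG index is $f(-D_i)/\nu(n_i)$. We write $D(t)$ for the depth of the alternative sampled at step $t$.

### 4.1. Bounds for All Configurations

The analysis rests on three deterministic rules.

**Lemma 6.** *Suppose that KG samples alternative $i$.*

*(a) If $n_j\le n_i$, then $D_j\ge D_i$. If $n_j\le L^{3/2}$ and $D_i\ge3\ell$, then $D_j\ge D_i-1$.*

*(b) Every $j$ with $x_j>x_i$ has $n_j\ge n_i$.*

*(c) If $i$ leads, then the runner-up has at least $n_i$ observations.*

**Lemma 7.** *On (R2), if KG samples $i\ne k$ with $n_i\ge\sqrt\ell$ and $x_i\le-2\epsilon$, then $n_k\ge n_i$. In particular, $|x_k|\le\epsilon$ from then on.*

**Lemma 8.** *For each fixed $y>0$ there is $c_y>0$ such that, under KG, whp, every typical alternative has at least $c_y\ell$ observations whenever $M(t)\le y$.*

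**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There are constants $c,C>0$ such that, under KG, whp, alternative $k$ leads at no time $t\le ck\log\log k$ and at every time $t\ge Ck\log k$.*

*Proof.* Lemma 8 and (R3) give $M(t)>1$ for all $t\le ck\ell$. Lemma 4 then proves the first assertion.

By (R1), there is $C_1\ge1$ such that every sample mean based on at least $C_1L$ observations is within $\epsilon$ of its true mean. Let $m^*=\lceil C_2L\rceil$ for a large constant $C_2\ge C_1$. Let $T^*$ be the first step that samples some $i\ne k$ with $n_i\ge m^*$. By Lemma 6(b,c), all counts are at most $m^*+1$ up to time $T^*$.

At $T^*$, Lemma 7 gives $|x_k|\le\epsilon$. By Lemma 6(b), the leader has at least $m^*$ observations, so it is $k$. Hence $D(T^*)\ge m^*\delta/2$. By (R1), an alternative with fewer than $C_1L$ observations would have depth at most $CL$, with $C$ independent of $C_2$. For large $C_2$ this contradicts Lemma 6(a). So every alternative has at least $C_1L$ observations at $T^*$. We conclude that
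$$kL\le T^*\le k(m^*+1),\quad\text{and }k\text{ leads at all times }t\ge T^*.\qquad\square\tag{5}$$

### 4.2. The Slippage Configuration

**Theorem 3.** *Suppose that the variances equal one and $\Delta_i=\delta$ for all $i\ne k$. Under KG, whp, alternative $k$ fails to lead at no more than $Ck\log\log k$ times $t\ge k$. Consequently, if $N/(k\log\log k)\to\infty$, then*
$$\frac1N\sum_{t=k}^N\mathrm{PCS}(t)\to1.$$

*Proof.* By (5), only times before $T^*$ matter. Put $n^\circ=\lceil C_0\ell\rceil$, where $C_0=\max\{96/\delta^2,16/\delta\}$. Three kinds of steps are easy to count.

- At most $kn^\circ$ steps sample an alternative with fewer than $n^\circ$ observations.
- At most $m^*+1$ steps sample $k$.
- The steps that sample $i\ne k$ with $n_i\ge n^\circ$ and $x_i>-\delta/2$ have expected number at most $k\sum_{n\ge n^\circ}e^{-n\delta^2/8}=o(k)$.

For $b\ne k$, call a step a *$(b,m,d)$-step* if both of the following hold:

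- $b$ leads, with $n_b=m$ and $x_b\ge-\epsilon$;
- the sampled alternative $i\notin\{b,k\}$ has $n_i\ge n^\circ$ and $D_i\in[d,d+1)$.

By Lemmas 6(b) and 7 and (R1), each remaining step with an inferior leader is a $(b,m,d)$-step for some integers $n^\circ\le m\le m^*$ and $3\ell\le d\le L^2$. We show that each such step has a chance of being the last of its kind.

Condition on the history at a $(b,m,d)$-step. Write $u=\bar X_b(m)$, $\lambda=u+\delta\ge\delta/2$, $n=n_i\le m$ and $B(n')=S_i(n')-n'u$. The future increments of $B$ are independent $N(-\lambda,1)$ variables. Consider the event
$$B(n')>B(n)+2\ \text{ for }n<n'\le m+1,\qquad B(m+1)\le B(n)+4.\tag{6}$$

Suppose that (6) occurs. Since $B(n)\le-d/\sqrt2<-4$, we have $\bar X_i(m+1)<u$. By Lemma 6(b), $i$ cannot go beyond $m+1$ observations while $n_b=m$. The ratio $\nu(n')/n'$ decreases in $n'$. So at every later time when $b$ leads with $n_b=m$,
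$$D_i=-B(n_i)\frac{\nu(n_i)}{n_i}\le(-B(n)-2)\frac{\nu(n)}n<d-1.$$
By Lemma 6(a), no further $(b,m,d)$-step occurs.

For (6), it suffices that the first increment lie in $(2,3)$ and that the remaining $m-n$ increments have nonnegative partial sums and a total in $[0,1]$. By Lemma 2(ii), the probability of (6) is therefore at least
$$p(m,\lambda)=c\,m^{-3/2}\exp\{-(m+1-n^\circ)\lambda^2/2-4\lambda\}.$$
Apply this bound at successive $(b,m,d)$-steps. Given the history at the first one, their expected number is at most $1/p(m,\lambda)$. Unconditionally, $\bar X_b(m)+\delta\sim N(0,1/m)$. The expected number of $(b,m,d)$-steps is thus at most
$$\int_{\delta/2}^\infty\frac{\sqrt m\,e^{-m\lambda^2/2}}{p(m,\lambda)}\,d\lambda\le Cm^2\int_{\delta/2}^\infty e^{-(n^\circ-1)\lambda^2/2+4\lambda}\,d\lambda\le CL^2e^{-n^\circ\delta^2/16}\le CL^{-4}.$$
There are at most $CkL^3$ triples $(b,m,d)$, so they contribute $O(k/L)$ steps in expectation. Markov's inequality completes the proof. $\square$

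Thus KG also breaks the static bound. In this configuration, selecting the alternative that has led most often gives PCS tending to one at every budget $N\ge3Ck\log\log k$.

### 4.3. A Configuration with Three Mean Values

Theorem 3 uses the fact that a challenger becomes lucky as easily as the leader did. We now remove this symmetry. Let $\kappa\le10^{-3}$ be a sufficiently small absolute constant, and put $\beta=1/\kappa$ and $\epsilon=\kappa/100$. Take unit variances and the following means:

- the best alternative has mean $0$;
- a set $\mathcal A$ of $\lfloor\sqrt k\rfloor$ alternatives has mean $-1$;
- the set $\mathcal B$ of all remaining alternatives has mean $-\beta$.

The next lemma says that before the best alternative leads at a given depth, sampling has already taken place at a greater depth.

**Lemma 9.** *There is $c_0>0$ such that, whp, the following holds for every integer $z\in[4\ell,c_0L]$. If $k$ leads at time $t$ with $|x_k|\le\epsilon$ and $D(t)\ge(1+2\kappa)z$, then some time $s<t$ satisfies*
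$$|x_k(s)|\le\epsilon,\qquad D(s)\ge(1+8\kappa)\,z\,(1+\kappa M(s)).$$

**Theorem 4.** *In this configuration, there are constants $c,C>0$ such that, under KG, whp, alternative $k$ leads at no more than $Ck\log\log k$ of the times $t\le ck\log k$. Consequently, if $N/(k\log\log k)\to\infty$ and $N\le ck\log k$, then*
$$\frac1N\sum_{t=k}^N\mathrm{PCS}(t)\to0.$$

*Proof.* Put $n^\circ=\lceil6\ell/\kappa^2\rceil$. Call $j\in\mathcal B$ *steady* if $|S_j(n)+n\beta|\le\kappa\max\{n,n^\circ\}$ for all $n$. By Lemma 2(i), this fails with probability at most $4L^{-3}$. So whp at most $kL^{-2}$ members of $\mathcal B$ are not steady.

Suppose that $|x_k|\le\epsilon$ and that a steady $j$ has at most $n$ observations, where $n\ge n^\circ$. Then
$$D_j\le(1+\kappa)\,n\,(M+\beta).\tag{7}$$
Indeed, if $j$ does not lead, then $D_j\le(n+1)(M+\beta)+\sqrt2\kappa n$. If it leads, then $D_j\le\nu(n_j)(x_j+\epsilon)\le\sqrt2\kappa n$.

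Take $c<\min\{1,c_0/(8\beta)\}$. By (5), all counts are at most $m^*+1$ up to time $ckL$. Only $o(k)$ of these steps therefore sample $k$, a member of $\mathcal A$, or an unsteady member of $\mathcal B$. At most $kn^\circ$ steps sample an alternative with fewer than $n^\circ$ observations. It remains to show that $k$ leads at none of the other steps.

Suppose that $k$ leads at $t\le ckL$ and that step $t$ samples a steady $j$ with $n=n_j\ge n^\circ$. Lemma 7 gives $|M(t)|\le\epsilon$, so $D(t)\ge(1-\kappa)n\beta$. Also $D(t)\le c_0L$. Otherwise, Lemma 6(a) and (7) would give every steady alternative at least $c_0L/(4\beta)$ observations, which exceeds the budget.

Apply Lemma 9 with $z=\lfloor D(t)/(1+2\kappa)\rfloor$. At some time $s<t$ with $|x_k(s)|\le\epsilon$,
$$D(s)\ge(1+8\kappa)\frac z\beta\,(\beta+M(s))\ge(1+4\kappa)\,n\,(\beta+M(s)).$$
Alternative $j$ had at most $n$ observations at time $s$. So (7) gives $D_j<D(s)-1$, contradicting Lemma 6(a). $\square$

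For every $g(k)=o(k\log k)$, Theorem 4 yields budgets with $N/g(k)\to\infty$ at which the PCS tends to zero. Together with Theorem 2, this shows that $k\log k$ is the smallest order that suffices for KG in all equal-variance configurations satisfying Assumption 1.

The configuration of Theorem 4 is obtained from that of Theorem 3, with $\delta=1$, only by lowering inferior means. The slippage configuration is therefore not least favorable for KG, even in order of magnitude. For EI, the same change lowers the threshold.

## 5. Concluding Remarks

Static allocations do not predict how EI and KG behave on large problems. EI needs $(1+o(1))H\log\log k$ observations under Assumption 1. KG can need order $k\log\log k$ or order $k\log k$, depending on the inferior means. In the latter case it fails because, at most budgets, a lucky inferior alternative is in the lead.

The results are asymptotic and assume independent normal outputs, known variances and bounded gaps. The KG results also assume a common variance. We have not proved the limits in Theorems 3 and 4 at each individual budget, and we have not classified which configurations give which order for KG.

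## Appendix A: Proof of Lemmas

### A.1. Proof of Lemma 1

We have $\partial_sV=\phi(g/s)$ and $\partial_gV=-\Phi(-g/s)$. The ratio $f(-z)/\phi(z)=\int_0^\infty ue^{-zu-u^2/2}\,du$ decreases in $z$ and equals one at zero. Finally, $f(-z)\ge\mathbb P(Z\ge z+1)\ge\phi(z+2)$. $\square$

### A.2. Proof of Lemma 2

For (i), apply the maximal inequality to the martingale $\exp\{\lambda(S(n)-n\mu)-n\lambda^2\sigma^2/2\}$, with $\lambda=u/\sigma^2$, $w/(m\sigma^2)$ and $2|\mu|/\sigma^2$ in turn.

Part (ii) is the cyclic-shift argument of Spitzer (1956). Given $S(r)$, all $r$ cyclic shifts of the increments have the same law. The shift starting at a minimizer of $S(n)-nS(r)/r$ has the required property. $\square$

### A.3. Proof of Lemma 3

By a union bound, (R1) fails with probability at most $4k\sum_nk^{-2}n^{-2}\to0$. Statement (R2) follows from Gaussian tail bounds and $K\to\infty$. An alternative fails to be typical with probability at most $2\ell^2e^{-\sqrt\ell/(2\bar\sigma^2)}\to0$, so Markov's inequality gives (R3). $\square$

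### A.4. Proof of Lemma 4

Use (R2) with $\epsilon<y$, and fix $Y>0$. If $k$ leads with $M(t)>y$, then $n_k(t)<K<c_Y\ell$. By hypothesis, whp this forces $x_k(t)>Y$. The probability that $\sup_n\bar X_k(n)>Y$ is at most $e^{-Y^2/(2\bar\sigma^2)}$. Let $k\to\infty$ and then $Y\to\infty$. $\square$

### A.5. Proof of Lemma 5

Let $m=\lceil cL\rceil$. For small $c$, the first $m$ observations of a given alternative all exceed $y$ with probability at least $k^{-1/2}$. So whp some alternative has this property.

Put $\bar s=\bar\sigma/\sqrt m$. Call a step *marked* if the sampled alternative has $x_i>y$ and $s_i\le\bar s$. If $M(t)\le y$, the alternative above was sampled with $m$ observations, so a marked step precedes $t$. Let $\tau$ be the last one.

At $\tau$, all indices are at most $f(0)\bar s\le CL^{-1/2}$. The leader $b$ therefore has $s_b\le\bar s$ and $x_b>y$. It must be sampled before $t$, and that step is marked, so it is step $\tau$. For the same reason, this one observation brings $x_b$ down to at most $y$. Since $n_b\ge cL$, (R1) bounds the change by $O(L^{-1/2})$. Hence $M(\tau)\le y+o(1)$.

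Let $i$ be typical. We may assume $n_i(\tau)\le\ell^2$. Then $z=(M-x_i)/s_i$ satisfies $\phi(z+2)\le C\ell L^{-1/2}$ at time $\tau$, so $z\ge(1-o(1))\sqrt\ell$. On the other hand,
$$\sigma_iz\le\sqrt{n_i}\,(y+\Delta_i+o(1))+\ell^{1/4}.$$
These two bounds give the claim at $\tau$, and hence at $t$. $\square$

### A.6. Proof of Lemma 6

From $v_j\le v_i$ we get $f(-D_j)/f(-D_i)\le\nu(n_j)/\nu(n_i)\le n_j$. The first inequality gives the first part of (a). If $D_j<D_i$, Lemma 1 gives $D_i^2-D_j^2\le2\log n_j\le3\ell$, which proves the second part.

In both (b) and (c), the other alternative $j$ has $g_j\le g_i$. If $n_j<n_i$, its index would be strictly larger than $v_i$. $\square$

### A.7. Proof of Lemma 7

Suppose that $n_k<K$. Lemma 6(b) gives $x_k<x_i$, so $k$ does not lead and $g_k\le M+K$. If $M\le-\epsilon$, then $v_k\ge\ell^{-1/4}>v_i$ by (1), which is impossible. If $M>-\epsilon$, then $i$ does not lead and
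$$D_k\le(K+1)(M+K)\le\frac{K(K+1)}\epsilon(M+2\epsilon)<n_i(M+2\epsilon)\le D_i,$$
contradicting Lemma 6(a). So $n_k\ge K$. Then $x_k\ge-\epsilon>x_i$, and Lemma 6(b) gives $n_k\ge n_i$. $\square$

### A.8. Proof of Lemma 8

We find an alternative that must be sampled while it leads with depth of order $\ell$.

Choose $\gamma>0$ with $\gamma^{-1/2}\ge y+3+3\bar\Delta$. For each integer $m\in[\gamma L,2\gamma L]$, define $w_m>0$ by
$$\sum_{j=1}^kq_{j,m}=L^{-1/8},\qquad q_{j,m}=\exp\{-(w_m+m\Delta_j)^2/(2m)\}.$$
Then $\sqrt{2mL}-m\bar\Delta\le w_m\le\sqrt{4mL}$. It follows that
$$y+3+2\bar\Delta\le w_m/m\le2\gamma^{-1/2},\qquad q_{j,m}\le k^{-1/3}.$$
When $w\ge2m\bar\Delta$, the quantity $(w+m\Delta_j)^2/m$ decreases as $m$ increases by one. Hence $w_m$ is nondecreasing in $m$.

Let $z=c_1\ell$. For $i\ne k$, let $A_{i,m}$ be the event that

1. $w_m+z\le S_i(m)\le w_m+z+1$;
2. $\bar X_i(n)>y$ for all $n\le m$;
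3. $S_i(n)\le S_i(m)-2$ for all $n>m$.

Condition 1 has probability at least $cL^{-1/2}e^{-Cz}q_{i,m}$. Given $S_i(m)$, the variable $S_i(n)-nS_i(m)/m$ is centered normal with variance at most $n$. So, given condition 1, condition 2 fails with probability at most $\sum_ne^{-9n/2}<1/2$. Condition 3 is independent of the first two and has probability at least $\Phi(-3)(1-e^{-2\delta})$. Choosing $c_1$ so that $e^{-Cz}\ge L^{-1/8}$, we obtain
$$\sum_{i\ne k}\sum_m\mathbb P(A_{i,m})\ge cL^{1/4}.$$

For fixed $i$, the events $A_{i,m}$ are disjoint, by condition 3 and the monotonicity of $w_m$. Their unions $A_i$ are independent across $i$, so whp at least one occurs. Take the smallest such $i$ and its $m$. Conditioning on this pair affects another alternative $j$ at most by conditioning on $A_j^c$, and $\mathbb P(A_j)\le Lk^{-1/3}<1/2$. By Lemma 2(i), with conditional probability at least $1-2L^{-1/8}$,
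$$\bar X_j(n)<w_m/m\quad\text{for all }j\ne i\text{ and }n\ge m.\tag{8}$$

If $M(t)\le y$, condition 2 shows that some earlier step sampled $i$ with $n_i=m$. By (8) and Lemma 6(b,c), $i$ led at that step and had $D_i\ge z$. In particular, $M\le C$ at that step. By Lemma 6(a), every typical $j$ with $n_j\le\ell$ then satisfied
$$c_1\ell\le D_j\le Cn_j+2\sqrt{n_j}\,\ell^{1/4}.$$
This gives $n_j\ge c_y\ell$. $\square$

### A.9. Proof of Lemma 9

Put $m=\lfloor L/4-Jz\rfloor$, with $J$ specified below. The constant $c_0$ is chosen last, so that $m\ge\max\{L/8,100z\}$. We use three kinds of sample paths.

An *impostor* is a member of $\mathcal A$ such that

- its first $z$ observations lie in $[-1-\kappa,-1]$;
- its next $3z$ observations lie in $[2,3]$;
- $S(n)\ge n$ for $4z\le n\le m$, and $S(m)\in[m+8z,m+8z+1]$.

A *pacer* is a member of $\mathcal A$ whose first $20z$ observations lie in $[-\kappa,-\kappa/2]$.

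An *escort* is any alternative with $S(n)\le-z/2$ for some $n\le148\kappa z$ and $\bar X(n')\ge1$ for some $n'\ge m$.

**Probability estimates.** We show that whp, for all $z$ in the stated range, there is an impostor, there is a pacer, and there is no escort.

The first two impostor conditions have probability at least $(\kappa/3)^z\phi(4)^{3z}$, and they give $4z\le S(4z)\le8z$. Given these observations, the normal density and Lemma 2(ii) show that the third condition has probability at least $L^{-2}e^{-2m-16z}$. So a member of $\mathcal A$ is an impostor with probability at least
$$L^{-2}\exp\{-2m-(C_3+\log(1/\kappa))z\},$$
where $C_3$ is absolute. Set $2J=C_3+\log(1/\kappa)+2$. The expected number of impostors is then at least $e^z$, so none exists with probability at most $\exp(-e^z)$.

A member of $\mathcal A$ is a pacer with probability at least $(\kappa/10)^{20z}$. This is at least $k^{-1/4}$ for small $c_0$, so none exists with probability at most $\exp(-k^{1/4}/2)$.

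By Lemma 2(i), a member of $\mathcal A$ satisfies the first escort condition with probability at most $e^{-z/(2664\kappa)}$. From the first such time, its sum later reaches $m$ with probability at most $e^{-2m}$. The expected number of escorts in $\mathcal A$ is therefore at most
$$\exp\{2+2Jz-z/(2664\kappa)\}\le e^{-z},$$
provided $\kappa$ is small enough. Outside $\mathcal A$, some sample mean of at least $L/8$ observations reaches $1$ with probability at most $ke^{-(1+\beta)^2L/16}+e^{-L/16}\to0$. This last event does not depend on $z$. Summing the other failure probabilities over $z$ proves the claim.

**Pathwise argument.** Fix $z$ and $t$ as in the lemma, and let $i$ be an impostor. Suppose that $n_i(t)\le m$. Since $x_i(t)<\epsilon$, we would have $n_i(t)<4z$, and so
$$D_i\le(4z+1)\epsilon+(1+\kappa)(z+1)<D(t)-1.$$
This contradicts Lemma 6(a). Thus there are steps $t_1<t_2<t$ that sample $i$ with $n_i=z$ and $n_i=m$, respectively. By Lemma 7, $|x_k|\le\epsilon$ from $t_1$ on. Assume, for a contradiction, that
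$$D(s)<(1+8\kappa)\,z\,(1+\kappa M(s))\quad\text{for all }s\in[t_1,t_2].\tag{9}$$

*Step 1: the state at $t_1$.* Put $M_1=M(t_1)\ge-\epsilon$, and let $a$ be the leader at $t_1$. We have $D(t_1)\ge z(1+M_1)$, so (9) gives $M_1\le9\kappa$. By Lemma 6(a),
$$D_j\ge(1-\kappa)z\quad\text{at time }t_1,\text{ for every }j\text{ with }n_j\le20z.\tag{10}$$
An alternative $j\ne k$ with $n_j\le20z$ and $x_j\ge-\kappa$ would have $g_j\le10\kappa$, violating (10). So the pacer has already been sampled with $20z$ observations, and Lemma 7 gives $n_k\ge20z$. If $a\ne k$, the same observation applies to $a$. In either case $n_a\ge20z$.

*Step 2: from $t_1$ on, only $i$ is sampled until $x_i\ge1/8$.* Let $v^*$ be the largest index at $t_1$. Suppose that only $i$ has been sampled since $t_1$ and that $x_i<1/8$. Then $z<n_i\le2z$.

If $i$ does not lead, each new observation has lowered $n_iM_1-S_i(n_i)$ by at least one. If $i$ leads, then $D_i\le\nu(2z)(1/8+\epsilon)$. In both cases $D_i\le D(t_1)-1$, so Lemma 1 gives
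$$v_i\ge\tfrac12e^{D(t_1)-1/2}v^*>v^*.$$
Every alternative other than $i$ and $a$ still has index at most $v^*$. Alternative $a$ either has its old index, or has the same gap as $i$ and more observations. So $i$ is sampled again.

Once $x_i\ge1/8$, the impostor conditions keep $x_i\ge1/8$ through time $t_2$.

*Step 3: every $j\ne i$ sampled between $t_1$ and $t_2$ satisfies the first escort condition.* Let $s$ be the first such step for $j$, and write $M=M(s)$. Step 2 gives $M\ge1/8$. The state of $j$ is unchanged since $t_1$, so
$$M-x_j\ge M-M_1\ge M/2.$$
Now (9) gives $\nu(n_j)<17z$, and hence $j\ne a$. By (10), $\nu(n_j)(M_1-x_j)\ge(1-\kappa)z$. Subtracting this from (9) gives
$$\nu(n_j)M/2\le\nu(n_j)(M-M_1)\le9\kappa z+2\kappa zM.$$
Thus $\nu(n_j)\le148\kappa z$. Moreover, $-\nu(n_j)x_j\ge(1-\kappa)z-9\kappa\,\nu(n_j)\ge0.9z$. Therefore $S_j(n_j)\le-0.9z/\sqrt2\le-z/2$.

*Step 4: the state at $t_2$.* At $t_2$ we have $1+8z/m\le x_i\le2$. If $i$ does not lead, Lemma 6(b) shows that the leader $j$ has $n_j\ge m$ and $x_j>1$. If $i$ leads, (9) gives $D(t_2)<2z$. By Lemma 6(c), the runner-up $j$ then has $n_j\ge m$ and $x_j\ge x_i-2z/m>1$.

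In either case $x_j>M_1$, so $j$ was sampled between $t_1$ and $t_2$. By Step 3, it is an escort. No escort exists, so (9) fails at some $s\in[t_1,t_2]$. $\square$
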